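# Oracle properties and efficiency bounds for rank-based variable selection in ultrahigh-dimensional longitudinal data with unbounded cluster sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The oracle theorem of Fu, Yang, Cai and Wang for weighted rank regression requires a fixed number of covariates and bounded cluster sizes, and it carries no efficiency guarantee. A method based on sequential ranks of subject-specific projections is proposed to remove these restrictions. The error vectors are assumed to be initial segments of independent and identically distributed vectors with tight standardized projections. The working covariance is given, and the design satisfies leverage and approximate-inverse conditions. Dependence within a subject is otherwise arbitrary. There are three results. (1) The estimator has the oracle properties when the number of covariates grows exponentially in a power of the number of subjects $N$ and the cluster sizes are unbounded. In regular designs, the sparsity times the log-dimension may be of order $N^{1/2-\nu}$ for any $\nu>0$, as many subjects may be corrupted, and each signal need only exceed its own working standard error by a square-root logarithmic factor. No error density or moment is needed. (2) If the error covariance exists and dominates a multiple of the working covariance, the asymptotic efficiency for each coefficient, relative to oracle generalized estimating equations with visit effects, is at least $0.864$ for Wilcoxon scores and at least $1$ for normal scores. (3) For fixed sparsity, and an error covariance dominated by a multiple of the working one, a regular asymptotically linear oracle estimator can be updated to attain these bounds in matrix form while keeping its own precision, both up to an arbitrarily small tolerance.

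**Keywords** Chernoff–Savage bound · Correlated data · Sequential ranks · Variable selection

## 1 Introduction

Longitudinal studies now often record more covariates than subjects, and the number of measurements on a subject can be large. Variable selection for such data should tolerate outliers and should exploit the within-subject correlation. Wang et al. (2012) penalized the generalized estimating equations (GEE) of Liang and Zeger (1986) with a diverging number $p$ of covariates, but their method is not robust. Fu et al. (2021a) obtained oracle properties for robust estimating equations when $p^3/N\to0$. Wang et al. (2026) studied a doubly robust high-dimensional procedure under bounded cluster sizes and more than two error moments.

Rank methods are a natural alternative. For independent data, Wang et al. (2020) and Zhou et al. (2024) proved high-dimensional oracle properties, and Cai et al. (2024) developed debiased inference. For clustered data, Jung and Ying (2003), Wang and Zhao (2008) and Fu and Wang (2012) used the ranks of individual residuals with various weights. The closest work to ours is Fu et al. (2021b). They combined a weighted Wilcoxon dispersion with the smoothly clipped absolute deviation (SCAD) penalty of Fan and Li (2001), and proved sparsity and asymptotic normality for fixed $p$ and bounded cluster sizes. They noted that their weights bring no gain for within-cluster covariates, and left a more efficient method as an open problem.

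For independent data, the efficiency of ranks relative to least squares is at least $108/125=0.864$ with Wilcoxon scores (Hodges and Lehmann 1956) and at least $1$ with normal scores (Chernoff and Savage 1958). Bounds of this type are known for aligned ranks in block designs (Sen 1968), for elliptical laws (Hallin and Paindaveine 2002), and for elliptical and independent component models with optimal transport ranks (Deb et al. 2021). They do not carry over to weighted ranks of individual residuals. We show that the efficiency of those can be arbitrarily close to zero with only two observations per subject.

In this paper, we project the residual vector of each subject on the direction that GEE would use for that subject. We then rank the result among the projections of the preceding subjects on the same direction. Each subject contributes one scalar rank, and the contributions are uncorrelated although the directions differ. The univariate efficiency bounds therefore apply term by term, at every cluster size. This yields an oracle theorem with growing dimension, sparsity and cluster sizes, together with an efficiency guarantee. The main assumption that we add to those of Fu et al. (2021b) is a common error law across subjects. Our GEE benchmark includes a free effect for each visit.

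Several ingredients are borrowed. Sequential ranks are classical (Barndorff-Nielsen 1963; Mason 1981), and smoothed ranks were used for clustered data by Fu et al. (2010). The selection step combines approximate inverses (Javanmard and Montanari 2014) with iterative thresholding at decreasing levels (Maleki 2009). The combination step follows Hansen (1982) and Wang and Zhu (2006).

Section 2 presents the method and the theorems. Section 3 compares efficiencies, and Sect. 4 concludes. The conditions and proofs are in the Appendix.

## 2 Methodology

Subject $i$ is observed at visits $1,\dots,n_i$. Number the subjects so that $m=n_1\ge n_2\ge\dots\ge n_N$. Consider the model

$$Y_i=X_i\beta^*+\epsilon_i,\qquad i=1,\dots,N,$$

where $X_i$ is a nonrandom $n_i\times p$ matrix. The errors need not be centered, so they absorb the intercept and any visit effects. Let $S$ be the support of $\beta^*$, let $d=|S|\ge1$, and put $L=\log(pN)$. All quantities may depend on $N$.

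Write $A^{[i]}$ for the first $n_i$ rows of $A$, $A_S$ for the $S\times S$ block of a $p\times p$ matrix, and $E_s$ for the $s$th unit vector. Let $W$ be a given positive definite $m\times m$ working covariance, with leading $n_i\times n_i$ block $W_i$, and put $\|x\|_i^2=x^TW_i^{-1}x$. When it exists, $\Sigma=\operatorname{cov}(\epsilon_1)$, with leading blocks $\Sigma_i$.

Visit effects are removed by the Helmert contrasts

$$\tilde X_1=0,\qquad \tilde X_i=(1-1/i)^{1/2}\Big\{X_i-\frac1{i-1}\sum_{j<i}X_j^{[i]}\Big\},$$

and $\tilde Y_i$ is defined in the same way. Put

$$H=\sum_i\tilde X_i^TW_i^{-1}\tilde X_i,\qquad G=\sum_i\tilde X_i^TW_i^{-1}\Sigma_iW_i^{-1}\tilde X_i .$$

The oracle GEE estimator, which knows $S$ and fits visit effects, has covariance $V^G=H_S^{-1}G_SH_S^{-1}$. For $W=\Sigma$ it is the generalized least squares (GLS) estimator. The columns of the design are scaled so that $H_{ss}$ is of order one. Each coefficient is thus measured in units of its own working standard error.

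### 2.1 Sequential ranks of projections

Take a bandwidth $h\to0$ with $1/\log N\le h\le1/4$, and let $\Phi$ be the standard normal distribution function. We use one of two scores:

$$\varphi(u)=\sqrt{12}\,(u-\tfrac12)\quad\text{(Wilcoxon)},\qquad \varphi(u)=c_h\Phi^{-1}\{h+(1-2h)u\}\quad\text{(normal)}.$$

Here $c_h$ is chosen so that $\int_0^1\varphi^2=1$. Put $\kappa=125/108$ for the first score and $\kappa=1$ for the second.

For a distribution function $F$, let $F^h$ be its convolution with $N(0,h^2)$, with density $f^h$. With $Z$ standard normal, define

$$\psi_F(x)=E\varphi\{F^h(x+hZ)\},\qquad \gamma_F=\int\psi_F'\,dF=\int\varphi'(F^h)(f^h)^2\,dx,\qquad g_F=r(\gamma_F)\psi_F .$$

Here $r(\gamma)=1/\gamma$ for $\gamma\ge h$, and $r(\gamma)=(3-3\gamma/h+\gamma^2/h^2)/h$ for $0\le\gamma<h$. Thus $g_F$ is a smoothed rank score divided by its slope.

For $\theta\in\mathbb R^p$, put $\sigma_i=\|\tilde X_i\theta\|_i$ and $a_i=W_i^{-1}\tilde X_i\theta/\sigma_i$. Terms with $\sigma_i=0$ are omitted throughout. The linear GEE statistic in direction $\theta$ is $\sum_i\sigma_ia_i^T\tilde Y_i$. Our rank version, at scale $\rho\ge1$, is

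$$U_\theta(\beta;\rho)=\rho\sum_i\sigma_i\,g_{\hat F_i}(e_{ii}),\qquad e_{ij}=a_i^T(Y_j-X_j\beta)^{[i]}/\rho\quad(j\le i),$$

where $\hat F_i$ is the empirical distribution function of $e_{i1},\dots,e_{ii}$.

Let $\theta_1,\dots,\theta_p$ be vectors, depending only on the design and $W$, with $H\theta_s$ close to $E_s$ in the sense of condition C4. Let $\mathcal T_\lambda$ be the SCAD thresholding rule. We use only that $\mathcal T_\lambda(x)=0$ for $|x|\le\lambda$ and that $|\mathcal T_\lambda(x)-x|\le\lambda$. The procedure has two steps.

*Step 1 (selection).* Start from $\beta^{(0)}=0$. For $t=1,\dots,J$, put $\rho_t=2^{J-t}$ and

$$\beta_s^{(t)}=\mathcal T_{\rho_t\lambda}\big\{\beta_s^{(t-1)}+U_{\theta_s}(\beta^{(t-1)};\rho_t)\big\},\qquad s=1,\dots,p.$$

Let $\tilde\beta=\beta^{(J)}$, with support $\hat S$.

*Step 2 (estimation).* For $s\in\hat S$, let $\hat\vartheta_s$ be the column of $H_{\hat S}^{-1}$ indexed by $s$, padded with zeros, and put

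$$\hat\beta_s=\tilde\beta_s+U_{\hat\vartheta_s}(\tilde\beta;1).$$

Put $\hat\beta_s=0$ for $s\notin\hat S$. We write $\vartheta_s$ for $\hat\vartheta_s$ when $\hat S=S$.

### 2.2 Asymptotic properties

Let $F_i$ be the distribution function of $a_i^T\epsilon_i$, and define

$$\omega_j(\theta)=\sigma_jg_{F_j}(a_j^T\epsilon_j)-\sum_{i\ge j}\frac{\sigma_i}{i}\,g_{F_i}(a_i^T\epsilon_j^{[i]}).$$

Let $\hat\omega_j(\theta)$ be the same expression with $\hat F_i$ and $e_{ij}$ in place of $F_i$ and $a_i^T\epsilon_j^{[i]}$, computed at $\tilde\beta$ with $\rho=1$. Put

$$V_{ss'}=\sum_jE\{\omega_j(\vartheta_s)\omega_j(\vartheta_{s'})\},\qquad \hat V_{ss'}=\sum_j\hat\omega_j(\hat\vartheta_s)\hat\omega_j(\hat\vartheta_{s'}).$$

"Asymptotically $N(0,V)$" means that the bounded Lipschitz distance to that law tends to zero.

The conditions are listed in the Appendix, and $K$ is the constant appearing there. They require a common error law with at most $q$ corrupted subjects (C1), tight standardized projections (C2), and $(dL+q)^2\ell\le N^{-\nu}$ for a leverage bound $\ell$ (C3). They also require an approximate inverse of $H$ (C4), and signals between a multiple of $L^{1/2}$ and $2^J$, where $J\le N$ (C5).

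**Theorem 1** *Under conditions C1–C5, the following hold as $N\to\infty$.*

*(a) Sparsity: $P\{\operatorname{sign}(\hat\beta_s)=\operatorname{sign}(\beta_s^*)\text{ for all }s\}\to1$.*

*(b) Asymptotic normality: for any $\mathcal A\subset S$ of fixed size, $V_{\mathcal A}$ is bounded, $\hat\beta_{\mathcal A}-\beta^*_{\mathcal A}$ is asymptotically $N(0,V_{\mathcal A})$, and $\hat V_{\mathcal A}-V_{\mathcal A}\to0$ in probability.*

*(c) Efficiency: if $\Sigma$ exists and $\Sigma\succeq W/K$, then, uniformly in $s\in S$,*

$$V_{ss}\le\{\kappa+o(1)\}V^G_{ss}.$$

In (c) we have $V^G_{ss}\ge K^{-2}$, so the approximation error in (b) is negligible relative to the GEE standard error.

The design conditions cover the usual high-dimensional setting. Suppose that each column of the centered design of each subject has squared norm $\|\cdot\|_j^2=O(1/N)$. Suppose also that $H$ is entrywise within $O\{(L/N)^{1/2}\}$ of a positive definite matrix $H_0$, and that $H_0$, $H_0^{-1}$ and $(H_{0,S})^{-1}$ have bounded absolute row sums. Take $\theta_s=H_0^{-1}E_s$. Then C3 and C4 hold with $\ell=O(1/N)$ whenever

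$$dL+q\le N^{1/2-\nu}.$$

For example, let $n_i=m$ and let $W$ be exchangeable with a fixed correlation in $(0,1)$. Let the covariates be independent random signs, some drawn once per subject and others once per visit. Scale the former by $N^{-1/2}$ and the latter by $(Nm)^{-1/2}$. By the bounded differences inequality, the preceding assumptions hold with probability tending to one, with $H_0$ diagonal. In the original units, Theorem 1 detects subject-level effects of order $(L/N)^{1/2}$ and within-subject effects of order $\{L/(Nm)\}^{1/2}$. For bounded coefficients, $m$ may be as large as $e^N$.

A subject with wrongly recorded covariates counts among the $q$ corrupted subjects. Outlying covariates are therefore covered if the recorded design, for instance after winsorizing, is nonrandom and satisfies C3 and C4.

Theorem 1 treats one coefficient at a time in (c). The next result treats all contrasts together and also retains the precision of a competing estimator $\check\beta$. Condition C6 asks that $\check\beta$ select $S$ and be asymptotically linear, with covariance $B$ and estimable influence terms $\zeta_j$.

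Fix $\eta\in(0,1/4]$ and a finite $\eta$-net $\mathcal N$ of the unit sphere on the support $\check S$ of $\check\beta$. Stack the following, with one entry or row for each $u\in\mathcal N$ after the first block:

$$y=\begin{pmatrix}0\\ U_u(\check\beta;1)\end{pmatrix},\qquad A=\begin{pmatrix}I\\ u^TH_{\check S}\end{pmatrix},\qquad \hat\xi_j=\begin{pmatrix}\hat\zeta_j\\ \hat\omega_j(u)\end{pmatrix}.$$

Here $\hat\omega_j$ is computed at $\check\beta$. With $\hat\Xi_\eta=\sum_j\hat\xi_j\hat\xi_j^T+\eta I$, define

$$\beta^\dagger_{\check S}=\check\beta_{\check S}+(A^T\hat\Xi_\eta^{-1}A)^{-1}A^T\hat\Xi_\eta^{-1}y,$$

and set the other coordinates to zero.

**Theorem 2** *Let $d$ be fixed, let C1–C3 and C6 hold, and suppose $\Sigma\preceq KW$. Then $\beta^\dagger$ vanishes off $S$ with probability tending to one, and $\beta^\dagger_S-\beta^*_S$ is asymptotically $N(0,\Omega)$. For large $N$,*

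$$\Omega\preceq B+\eta I,\qquad H_S\Omega H_S\preceq\kappa G_S+C\eta I,$$

*where $C$ depends only on $K$. If also $H_S\succeq I/K$, then $\Omega\preceq\kappa V^G+CK^2\eta I$.*

The matrix $H_S$ may be singular here, so covariates that depend only on the visit are allowed.

For fixed $d$, the proof of Theorem 1 shows that $\hat\beta$ satisfies C6. Theorem 2 also applies to the estimator of Fu et al. (2021b), in their setting and under C1 with $q=0$. For this, assume bounded covariates, bounded weights depending only on the design, and a positive fraction of subjects at each visit. Their expansion is then a sum of terms $\zeta_j$ that are linear, with coefficients $O(N^{-1/2})$, in the marginal distribution functions evaluated at the errors. Inserting residuals, empirical distribution functions and a consistent slope estimate changes each $\zeta_j$ by $o_p(N^{-1/2})$, uniformly in $j$. This gives C6.

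The matrix $W$ may be estimated from held-out subjects, in which case both theorems apply conditionally. If $(1+\eta)^{-1}\Sigma\preceq W\preceq(1+\eta)\Sigma$, then $V^G$ is at most $(1+\eta)^2$ times the GLS covariance for the remaining subjects.

## 3 Efficiency comparisons

Lemma 4 gives the exact formula

$$V_{ss}=\sum_i(1-1/i)\sigma_i^2\tau_i^2,\qquad \tau_i^2=\gamma_{F_i}^{-2}\int\psi_{F_i}^2\,dF_i,$$

with $\theta=\vartheta_s$. The corresponding formula for GEE is $V^G_{ss}=\sum_i\sigma_i^2\operatorname{var}(F_i)$.

Suppose that the errors are elliptical with scatter $W$, and that their standardized projections have a fixed square integrable density $f$ with variance $v$. With Wilcoxon scores, $V^G_{ss}/V_{ss}\to12v(\int f^2)^2$ for every covariate type and cluster size. This is $0.955$ for normal errors and $1.90$ for multivariate $t_3$ errors. For $m=1$ and a parabolic density it is $108/125$, so the Wilcoxon constant in Theorem 1(c) is attained.

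Integration by parts and the Cauchy–Schwarz inequality show that $\tau_i^2$ is at least the reciprocal of the Fisher information of $F_i$. Bounded Fisher information therefore keeps $V_{ss}$ away from zero and justifies studentized intervals. For normal errors with $W=\Sigma$, it follows that normal scores give $V_{ss}/V^G_{ss}\to1$. The second constant is thus attained as well.

No such bounds hold for weighted ranks of individual residuals. Let $p=1$, and let all errors have distribution function $F$ and density $f$. With design-dependent weights, the Wilcoxon-type estimators of Jung and Ying (2003), Wang and Zhao (2008) and Fu et al. (2021b) have a leading term

$$\sum_iu_i^T\{F(\epsilon_i)-\tfrac12\},\qquad\text{where}\quad \Big(\int f^2\Big)\sum_iu_i^TX_i=1. \tag{1}$$

Here $F$ acts componentwise and the $u_i$ are nonrandom. Define the efficiency as the GLS variance divided by the variance of (1). Let $x_i=\pm1$ with $\sum_ix_i=0$.

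**Proposition 1** *(a) Let $n_i=2$ and $X_i=x_i(1,-1)^T$. For every $\eta>0$ there is an exchangeable error law for which every statistic (1) has efficiency below $\eta$.*

*(b) Let $n_i=m$ and $X_i=x_i(1,\dots,1)^T$. There are exchangeable errors with $\Sigma=I$ for which every statistic (1) has efficiency at most $C/m$, with $C$ an absolute constant.*

In (b), decorrelating the residuals before ranking does not help, because $\Sigma=I$ already. In both cases, Theorem 1 with $W=\Sigma$ guarantees asymptotic efficiency at least $1/\kappa$.

## 4 Conclusion

Ranking subject-specific projections sequentially gives the oracle properties in ultrahigh dimension with unbounded cluster sizes. Under the conditions of Theorem 1(c), it also gives the classical efficiency bounds for subject-level and within-subject covariates alike.

The results have limits. They require a common error law and nested visit patterns, whereas Fu et al. (2021b) allow the error law to vary between subjects. The comparison with GEE treats visit effects as nuisance parameters. Robustness is measured by the number of corrupted subjects, not the number of corrupted measurements. Finite-sample performance and the data-driven choice of $h$ and $\lambda$ remain to be studied.

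## Appendix

Let $X_j^\circ=X_j-\mu^{[j]}$, where the $m\times p$ matrix $\mu$ minimizes $\sum_j\|X_j-\mu^{[j]}\|_j^2$ column by column. Fix constants $K\ge1$ and $\nu>0$, and let $\ell\in(0,1]$. Call a nonrandom vector $\theta$ *admissible* if

$$\theta^TH\theta\le K,\qquad \max_j\|X_j^\circ\theta\|_j^2\le\ell .$$

Put $\gamma_0=\{4K^2(K+2)\}^{-1}$ and $C_0=(48K)^{1/2}/\gamma_0$.

**C1** There are independent and identically distributed vectors $\epsilon_i^+\in\mathbb R^m$ with $\epsilon_i=(\epsilon_i^+)^{[i]}$. The responses of at most $q$ subjects, possibly chosen after seeing the data, may be replaced by arbitrary values.

**C2** Whenever $a^TWa=1$, some interval of length $K$ contains $a^T\epsilon_1$ with probability at least $1/K$.

**C3** $H_S\preceq KI$, the vectors $E_s$ with $s\in S$ are admissible, and $(dL+q)^2\ell\le N^{-\nu}$.

**C4** $H_S$ is invertible, all $\theta_s$ and $\vartheta_s$ are admissible, and $\max_s\|H\theta_s-E_s\|_\infty\le1/(16d)$.

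**C5** $2C_0L^{1/2}\le\lambda\le L^{1/2}\log N$, $J\le N$, and $2\lambda<|\beta_s^*|\le2^J$ for $s\in S$.

**C6** $P(\check S=S)\to1$ and $\check\beta_S-\beta_S^*=\sum_j\zeta_j+o_p(1)$. Each $\zeta_j$ is a centered function of $\epsilon_j$, the $\zeta_j$ are bounded by a common constant tending to zero, and $B=\sum_j\operatorname{cov}(\zeta_j)$ is bounded. There are estimates $\hat\zeta_j$ with $\sum_j\|\hat\zeta_j-\zeta_j\|^2=o_p(1)$.

Condition C2 holds for a suitable $K$ if $\Sigma\preceq CW$. It also holds for multivariate $t$ errors with scatter $W$ and any fixed degrees of freedom, and for any fixed law when $m$ and $W$ are fixed.

Throughout, $N$ is large. The symbol $\Lambda$ denotes a bound of the form $C(\log N)^C$, where $C$ depends only on $K$ and may change between occurrences. We use three standard inequalities.

- The empirical distribution function of $i$ independent observations is at Kolmogorov distance $\Delta_i$ from the true one, where $P(\Delta_i>x)\le2e^{-2ix^2}$ (Massart 1990). Hence $E\Delta_i^2\le1/i$.
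- Suppose a function of independent variables changes by at most $c_k$ when the $k$th variable changes. It then deviates from its mean by more than $x$ with probability at most $2\exp(-2x^2/\sum c_k^2)$ (McDiarmid 1989).
- Hardy's inequality states that $\sum_k(\sum_{i\ge k}x_i/i)^2\le4\sum_ix_i^2$.

We first record some algebra. The Helmert map sends independent blocks with covariances $W_j$ to uncorrelated blocks with covariances $W_i$, $i\ge2$. Its kernel consists of the visit effects. After whitening, it therefore has orthonormal rows spanning the orthogonal complement of the visit effects. This proves the formula for $V^G$ and shows that

$$\delta^TH\delta=\sum_j\|X_j^\circ\delta\|_j^2. \tag{2}$$

For $j\le i$ and $x\in\mathbb R^{n_j}$, pad $a\in\mathbb R^{n_i}$ with zeros. The Cauchy–Schwarz inequality gives $|a^Tx^{[i]}|\le(a^TW_ia)^{1/2}\|x\|_j$, and hence $\|x^{[i]}\|_i\le\|x\|_j$. For admissible $\theta$, it follows that

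$$a_i^TW_ia_i=1,\qquad \sigma_i\le2\ell^{1/2},\qquad \sum_i\sigma_i^2=\theta^TH\theta\le K. \tag{3}$$

**Lemma 1** *Let $F$ be any distribution function.*

*(i) $\int\psi_F\,dF=0$, $\int\psi_F^2\,dF\le1$, and $\int e^{x\psi_F}dF\le e^{x^2}$ for all real $x$.*

*(ii) If $F$ gives mass at least $1/K$ to an interval of length $K$, then $\gamma_F\ge\gamma_0$.*

*(iii) If $F$ has variance $v$, then $\gamma_F^{-2}\le\kappa_N(v+h^2)$, where $\kappa_N\to\kappa$ does not depend on $F$.*

**Proof** If $e\sim F$ is independent of $Z$, then $F^h(e+hZ)$ is uniform, and $\psi_F(e)$ is the conditional mean of its score given $e$. By Jensen's inequality, (i) reduces to $\int\varphi=0$, $\int\varphi^2=1$ and $\int e^{x\varphi}\le e^{x^2}$. For Wilcoxon scores, the last integral is $\sinh(\sqrt3x)/(\sqrt3x)\le e^{x^2/2}$. For normal scores, symmetric truncation decreases $E\cosh(xc_hZ)$, and $c_h\to1$.

In (ii), $F^h$ gives mass at least $1/(2K)$ to an interval of length $K+2$. Since $\varphi'\ge1$, the Cauchy–Schwarz inequality gives $\gamma_F\ge\int(f^h)^2\ge\gamma_0$.

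For (iii), $F^h$ has variance $v+h^2$. Hodges and Lehmann (1956) showed that a density $f$ with variance $v'$ satisfies $12v'(\int f^2)^2\ge108/125$. This settles the Wilcoxon case.

For normal scores we use the argument of Gastwirth and Wolff (1968). Let $Q$ be the quantile function of $F^h$, and let $\chi=\Phi'\circ\Phi^{-1}$. Then $\gamma_F=\int_0^1\varphi'/Q'$. Integration by parts gives $\int\chi Q'=\int Q\Phi^{-1}\le(v+h^2)^{1/2}$. Hence

$$\gamma_F(v+h^2)^{1/2}\ge\Big\{\int_0^1(\varphi'\chi)^{1/2}\Big\}^2 .$$

As $h\to0$, $\varphi'\chi\to1$ pointwise. By Fatou's lemma, the lower limit of the right side is at least one. □

For $e\in\mathbb R^i$, let $F_e$ be its empirical distribution function and put $\Psi(e)=g_{F_e}(e_i)$. This function is translation invariant and symmetric in its first $i-1$ arguments. Write $\partial_z$ for the derivative in direction $z$ and $\partial_j$ for the $j$th partial derivative.

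**Lemma 2** *The following bounds hold for all $F$, $\bar F$, $e$ and $z$.*

*(i) $|g_F|\le\Lambda$ and $|\gamma_F-\gamma_{\bar F}|+\|g_F-g_{\bar F}\|_\infty\le\Lambda\|F-\bar F\|_\infty$.*

*(ii) $|\partial_z\Psi|\le\Lambda\|z\|_\infty$ and $|\partial_z^2\Psi|\le\Lambda(z_i^2+i^{-1}\sum_jz_j^2)$.*

*(iii) Changing $e_k$ changes $\partial_z\Psi$ by at most $\Lambda\|z\|_\infty\{I(k=i)+1/i\}$.*

*(iv) $|\partial_i\Psi(e)-g_{F_e}'(e_i)|\le\Lambda/i$.*

**Proof** The function $r$ is twice continuously differentiable. The functions $r,r',r''$ and $\varphi,\dots,\varphi'''$ are all bounded by $\Lambda$.

Convolution gives $\|F^h-\bar F^h\|_\infty+\|f^h-\bar f^h\|_\infty\le\Lambda\|F-\bar F\|_\infty$. Moreover, $\gamma_F=\int\varphi'(F^h)f^h\,dF^h$, and the integrand has total variation at most $\Lambda$. Integration by parts now gives (i).

For $n=0,1$, put $R_{ln}=i^{-1}\sum_j\Phi^{(n)}\{Z+(e_l-e_j)/h\}$. Then

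$$\psi_{F_e}(e_l)=E\varphi(R_{l0}),\qquad \gamma_{F_e}=\frac1{hi}\sum_lE\{\varphi'(R_{l0})R_{l1}\}. \tag{4}$$

Each differentiation in direction $z$ produces a factor $(z_l-z_j)/h$, so

$$|\partial_zR_{ln}|^2+|\partial_z^2R_{ln}|\le\Lambda\Big(z_l^2+i^{-1}\sum_jz_j^2\Big).$$

By (4), the same bound holds for $\psi_{F_e}(e_l)$. Averaging over $l$, it holds for $\gamma_{F_e}$ without the term $z_l^2$. The chain rule gives (ii).

For (iii), take $\|z\|_\infty\le1$. When $l\ne k$, changing $e_k$ affects only one summand of $R_{ln}$. Thus $R_{ln}$ and $\partial_zR_{ln}$ change by at most $\Lambda\{I(l=k)+1/i\}$. The integrands in (4), and their derivatives in direction $z$, are $\Lambda$-Lipschitz functions of these bounded quantities. Therefore $\gamma_{F_e}$ and $\partial_z\gamma_{F_e}$ change by at most $\Lambda/i$. Likewise $\psi_{F_e}(e_i)$ and its derivative change by at most $\Lambda\{I(k=i)+1/i\}$. This proves (iii).

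Finally, $|\partial_iR_{ln}|\le\Lambda\{I(l=i)+1/i\}$, so $|\partial_i\gamma_{F_e}|\le\Lambda/i$. Also $\partial_iR_{i0}=\{R_{i1}-\Phi'(Z)/i\}/h$, while $\psi_{F_e}'(e_i)=h^{-1}E\{\varphi'(R_{i0})R_{i1}\}$. These facts give (iv). □

Let $U^\circ_\theta(\rho)$ denote $U_\theta(\beta^*;\rho)$ computed from the uncorrupted data. Let $\mathcal D$ be the set of vectors $\delta$ supported on $S$ with $\|\delta\|_\infty\le4L^{1/2}\log N$.

**Lemma 3** *Assume C1–C3. Let $\theta$ be admissible and let $\rho\ge1$. With probability at least $1-6d(pN)^{-4}$,*

$$|U_\theta^\circ(\rho)|\le\rho C_0L^{1/2},\qquad \sup_{\delta\in\mathcal D}\big|U_\theta(\beta^*+\rho\delta;\rho)-U_\theta^\circ(\rho)+\rho\,\theta^TH\delta\big|\le\rho N^{-\nu/3}.$$

**Proof** The errors $\epsilon_i/\rho$ also satisfy C1 and C2, so we may take $\rho=1$. Until the last step, use the uncorrupted data, with $e_{ij}=a_i^T\epsilon_j^{[i]}$. For each $i$, the variables $e_{i1},\dots,e_{ii}$ are independent with distribution $F_i$, and $\gamma_{F_i}\ge\gamma_0\ge2h$. Put $\Delta_i=\|\hat F_i-F_i\|_\infty$ and $\hat r_i=r(\gamma_{\hat F_i})$.

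*Tail bound.* Let $\mathcal G_i$ be generated by the empirical measure of $\epsilon_1^+,\dots,\epsilon_i^+$ and by $\epsilon_{i+1}^+,\dots,\epsilon_N^+$. These $\sigma$-fields decrease in $i$. The $i$th summand of $U_\theta^\circ$ is $\mathcal G_{i-1}$-measurable, and $\hat F_i$ is $\mathcal G_i$-measurable. By exchangeability,

$$e_{ii}\ \text{has distribution}\ \hat F_i\ \text{given}\ \mathcal G_i. \tag{5}$$

Put $\mathcal Q=\sum_i\sigma_i^2\hat r_i^2$. Conditioning successively on $\mathcal G_2,\mathcal G_3,\dots$ and using Lemma 1(i) gives $E\exp(xU_\theta^\circ-x^2\mathcal Q)\le1$ for every real $x$.

Outside an event of probability $2N(pN)^{-6}$, we have $\Delta_i^2\le3L/i$ for all $i$. Lemma 2(i) and (3) then give

$$\mathcal Q\le2K/\gamma_0^2+\Lambda L\ell\le3K/\gamma_0^2 .$$

By Markov's inequality, this bound and $|U_\theta^\circ|>C_0L^{1/2}$ hold together with probability at most $2\exp\{-C_0^2L\gamma_0^2/(12K)\}=2(pN)^{-4}$.

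*Expansion.* Put $z_{ij}(\delta)=a_i^T(X_j^\circ\delta)^{[i]}$, so that $|z_{ij}(\delta)|\le\|X_j^\circ\delta\|_j$. By translation invariance and Taylor's theorem,

$$U_\theta(\beta^*+\delta;1)=U_\theta^\circ-\sum_{s\in S}\delta_s\Gamma_s+R(\delta),\qquad \Gamma_s=\sum_i\sigma_i\,\partial_{z_i(E_s)}\Psi(e_{i1},\dots,e_{ii}).$$

Lemma 2(ii), (2) and (3) show that, on $\mathcal D$,

$$|R(\delta)|\le\Lambda\ell^{1/2}\sum_i\Big(\|X_i^\circ\delta\|_i^2+\frac1i\sum_{j\le i}\|X_j^\circ\delta\|_j^2\Big)\le\Lambda\ell^{1/2}\delta^TH\delta\le\Lambda\ell^{1/2}dL .$$

*Mean slope.* Put $\alpha_i=E\partial_i\Psi(e_{i1},\dots,e_{ii})$. Translation invariance and symmetry give $E\partial_j\Psi=-\alpha_i/(i-1)$ for $j<i$. By Lemma 2(iv) and (5),

$$|\alpha_i-E(\hat r_i\gamma_{\hat F_i})|\le\Lambda/i .$$

Now $|1-\gamma r(\gamma)|\le I(\gamma<h)$, and $P(\gamma_{\hat F_i}<h)\le P(\Lambda\Delta_i\ge\gamma_0/2)\le\Lambda/i$. Hence $|\alpha_i-(1-1/i)^{1/2}|\le\Lambda/i$.

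Write $z_{ij}=z_{ij}(E_s)$, so that $|z_{ij}|\le\ell^{1/2}$, and let $\bar z_i$ be the mean of $z_{ij}$ over $j<i$. Then

$$E\Gamma_s=\sum_i\sigma_i\alpha_i(z_{ii}-\bar z_i),\qquad \theta^THE_s=\sum_i\sigma_i(1-1/i)^{1/2}(z_{ii}-\bar z_i).$$

These differ by at most $\Lambda\ell$.

*Fluctuation of the slope.* By Lemma 2(iii), changing $\epsilon_k^+$ changes $\Gamma_s$ by at most

$$c_k=\Lambda\ell^{1/2}\Big(\sigma_k+\sum_{i\ge k}\sigma_i/i\Big).$$

Hardy's inequality gives $\sum_kc_k^2\le\Lambda\ell$. Outside an event of probability $2d(pN)^{-4}$, we therefore have $|\Gamma_s-E\Gamma_s|\le\Lambda(\ell L)^{1/2}$ for all $s\in S$. On $\mathcal D$, the total slope error is then at most $\Lambda dL\ell^{1/2}$.

*Corruption.* Corruption moves $\hat F_i$ by at most $q/i$, at every $\beta$. By Lemma 2(i), it changes the $i$th score by at most $\Lambda q/i$, plus $\Lambda$ if subject $i$ is corrupted. It therefore changes $U_\theta$ by at most $\Lambda q\ell^{1/2}$.

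The errors add up to at most $\Lambda(dL+q)\ell^{1/2}\le N^{-\nu/3}$. □

**Lemma 4** *Assume C1–C3, let $\theta$ be admissible, and write $\omega_j=\omega_j(\theta)$.*

*(i) The $\omega_j$ are independent and centered, $|\omega_j|\le\Lambda\ell^{1/2}$, and $U_\theta^\circ(1)=\sum_j\omega_j+o_p(1)$.*

*(ii) $\sum_jE\omega_j^2=\sum_i(1-1/i)\sigma_i^2\tau_i^2\le K/\gamma_0^2$. If $\Sigma$ exists, this sum is at most $\kappa_N(\theta^TG\theta+h^2\theta^TH\theta)$.*

*(iii) If $\hat\omega_j$ is computed at $\beta^*+\delta$, then $\sup_{\delta\in\mathcal D}\sum_j(\hat\omega_j-\omega_j)^2=o_p(1)$.*

**Proof** Keep the notation of Lemma 3. Each $\omega_j$ is a function of $\epsilon_j$, and is centered by Lemma 1(i). It is bounded as stated by Lemma 2(i) and (3). Interchanging sums gives

$$\sum_j\omega_j=\sum_i\sigma_i\Big\{g_{F_i}(e_{ii})-\int g_{F_i}\,d\hat F_i\Big\}.$$

By (5), the terms in braces are reverse martingale differences. The $i$th has variance $(1-1/i)\tau_i^2$. Lemma 1 gives $\tau_i^2\le\gamma_0^{-2}$ and $\tau_i^2\le\kappa_N(a_i^T\Sigma_ia_i+h^2)$. Since $\sum_i\sigma_i^2a_i^T\Sigma_ia_i=\theta^TG\theta$, part (ii) follows.

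Put $k_i=g_{\hat F_i}-g_{F_i}$. Because $\int g_{\hat F_i}\,d\hat F_i=0$,

$$U_\theta^\circ(1)-\sum_j\omega_j=\sum_i\sigma_i\Big\{k_i(e_{ii})-\int k_i\,d\hat F_i\Big\}.$$

These terms are again reverse martingale differences, and $|k_i|\le\Lambda\Delta_i$. The second moment of the sum is at most $\Lambda\sum_i\sigma_i^2/i\le\Lambda\ell\to0$. This proves (i).

For (iii), we have $|z_{ij}(\delta)|\le\Lambda d(\ell L)^{1/2}$ on $\mathcal D$. By symmetry, the first bound of Lemma 2(ii) holds for $g_{F_e}(e_j)$ for every $j$. Together with Lemma 2(i), it shows that the estimated version of $g_{F_i}(e_{ij})$ is in error by at most

$$\Delta_i'=\Lambda\{\Delta_i+d(\ell L)^{1/2}+\min(1,q/i)\},$$

plus $\Lambda$ if subject $j$ is corrupted. Hardy's inequality gives

$$\sum_j(\hat\omega_j-\omega_j)^2\le18\sum_i\sigma_i^2\Delta_i'^2+\Lambda q\ell .$$

The right side does not depend on $\delta$. Its mean is at most $\Lambda\ell(d^2L+q)\to0$. □

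**Proof of Theorem 1** Apply Lemma 3 to all pairs $(\theta_s,\rho_t)$ and $(\vartheta_s,1)$. There are at most $2pN$ pairs, so its conclusions hold for all of them with probability tending to one. We work on this event.

We claim that $\beta^{(t)}$ is supported on $S$ and that $\|\beta^{(t)}-\beta^*\|_\infty\le2\rho_t\lambda$. For $t=0$, with $\rho_0=2^J$, this follows from C5. Suppose it holds for $t-1$, and put $\delta=(\beta^{(t-1)}-\beta^*)/\rho_t$. Then $\|\delta\|_\infty\le4\lambda$, so $\delta\in\mathcal D$. By Lemma 3, C4 and C5,

$$\frac{|\beta_s^{(t-1)}+U_{\theta_s}(\beta^{(t-1)};\rho_t)-\beta_s^*|}{\rho_t}\le|(E_s-H\theta_s)^T\delta|+C_0L^{1/2}+N^{-\nu/3}\le\frac\lambda4+\frac\lambda2+\frac\lambda4 .$$

Thresholding sets every coordinate outside $S$ to zero and moves the others by at most $\rho_t\lambda$. This proves the claim. At $t=J$, it gives $\|\tilde\beta-\beta^*\|_\infty\le2\lambda$, and so $\hat S=S$ by C5.

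For $\delta$ supported on $S$ we have $\vartheta_s^TH\delta=\delta_s$. Lemma 3 with $\delta=\tilde\beta-\beta^*$ therefore gives

$$\max_{s\in S}|\hat\beta_s-\beta_s^*-U^\circ_{\vartheta_s}(1)|\le N^{-\nu/3}.$$

In particular $|\hat\beta_s-\beta^*_s|\le\lambda$, which proves (a).

By Lemma 4, $\hat\beta_{\mathcal A}-\beta^*_{\mathcal A}$ equals, up to $o_p(1)$, a sum of independent centered vectors. These vectors are uniformly $o(1)$, and their total covariance $V_{\mathcal A}$ is bounded. The Lindeberg theorem, applied along subsequences on which $V_{\mathcal A}$ converges, gives asymptotic normality. Each sum $\sum_j\omega_j(\vartheta_s)\omega_j(\vartheta_{s'})$ has variance at most $\Lambda\ell$. Lemma 4(iii) and the Cauchy–Schwarz inequality then give consistency of $\hat V_{\mathcal A}$. This proves (b).

If $\Sigma\succeq W/K$, then $H\preceq KG$. Since $\vartheta_s^TG\vartheta_s=V^G_{ss}$, Lemma 4(ii) gives $V_{ss}\le\kappa_N(1+Kh^2)V^G_{ss}$. This proves (c). □

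**Proof of Theorem 2** Work on the event $\check S=S$. Every $u\in\mathcal N$ is admissible once $\ell$ is replaced by $d\ell$, and C3 then holds with a smaller $\nu$. Also $\check\beta-\beta^*\in\mathcal D$ with probability tending to one.

Let $\xi_j$ stack $\zeta_j$ and the $\omega_j(u)$. Put $\Xi=\sum_j\operatorname{cov}(\xi_j)$ and $\Xi_\eta=\Xi+\eta I$. By C6 and Lemmas 3 and 4,

$$y=A(\beta_S^*-\check\beta_S)+\sum_j\xi_j+o_p(1),\qquad \hat\Xi_\eta-\Xi_\eta=o_p(1).$$

The eigenvalues of $\Xi_\eta$ and $A^TA$ are bounded away from zero and infinity. Put $\Omega_\eta=(A^T\Xi_\eta^{-1}A)^{-1}$ and $P=\Omega_\eta A^T\Xi_\eta^{-1}$. The estimated version of $P$ is an exact left inverse of $A$, so

$$\beta_S^\dagger-\beta_S^*=P\sum_j\xi_j+o_p(1).$$

The Lindeberg theorem gives asymptotic normality, with $\Omega=P\Xi P^T\preceq\Omega_\eta$.

The matrix $\Xi_\eta^{-1/2}A\Omega_\eta A^T\Xi_\eta^{-1/2}$ is an orthogonal projection, so $A\Omega_\eta A^T\preceq\Xi_\eta$. The leading block of this inequality is $\Omega_\eta\preceq B+\eta I$.

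Put $\Pi=H_S\Omega_\eta H_S$, and note that $G_S\preceq K^2I$. The remaining diagonal entries of the same inequality, together with Lemma 4(ii), give

$$u^T\Pi u\le\kappa u^TG_Su+2\eta,\qquad u\in\mathcal N,$$

for large $N$. If two unit vectors are within $\eta$ of each other, a quadratic form differs between them by at most $2\eta$ times its operator norm. Since $\eta\le1/4$, it follows that $\|\Pi\|\le2\max_{u\in\mathcal N}u^T\Pi u\le C$. Applying the same fact to $\Pi-\kappa G_S$ gives $\Pi\preceq\kappa G_S+C\eta I$. The last assertion follows on multiplying by $H_S^{-1}$ on both sides. □

**Proof of Proposition 1** (a) Let $Z_1,Z_2$ be independent, with a smooth density $f_0$ supported in $(0,1)$ and variance $v_0$. Take $\pi\in(0,1)$. Let the error pair be $(1+Z_1,1+Z_1)$ with probability $1-\pi$, and $\pi^2(Z_1,Z_2)$ otherwise. Then

$$\int f^2\le2\int f_0^2,\qquad \operatorname{var}(\epsilon_{i1}-\epsilon_{i2})=2\pi^5v_0,\qquad \operatorname{var}\{F(\epsilon_{i1})-F(\epsilon_{i2})\}=\pi^3/6 .$$

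By exchangeability, the sum and the difference of $F(\epsilon_{i1})$ and $F(\epsilon_{i2})$ are uncorrelated. The constraint in (1) gives $\sum_i(u_{i1}-u_{i2})^2\ge\{N(\int f^2)^2\}^{-1}$. The variance of (1) is therefore at least $\pi^3/\{24N(\int f^2)^2\}$, while the GLS variance is $2\pi^5v_0/(4N)$. The efficiency is at most $48\pi^2v_0(\int f_0^2)^2$, which tends to zero with $\pi$.

(b) Let $\epsilon_{ik}=B_iZ_{ik}$, where the $B_i$ are random signs and the $Z_{ik}$ are standardized gamma variables with shape 3, all independent. Then $\Sigma=I$, and the GLS variance is $1/(Nm)$.

Put $c=P(Z_{11}+Z_{12}>0)-1/2$. This is nonzero, because the median of a gamma law differs from its mean. A direct calculation gives $E\{F(\epsilon_{ik})\mid B_i\}=1/2+B_ic/2$. The variance of (1) is therefore at least

$$\frac{c^2}{4}\sum_i\Big(\sum_ku_{ik}\Big)^2\ge\frac{c^2}{4N(\int f^2)^2}.$$

Neither $c$ nor $f$ depends on $m$, so the efficiency is at most $C/m$. □
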